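# The Largest Possible Gap between Cost-Agnostic and Cost-Sensitive Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro, Shah, and Tambe showed that thresholding a cost-agnostic linear model can be suboptimal even when every cost-sensitive decision boundary is linear. We determine how large this gap can be. Both approaches receive $k$ linear scores and arbitrary post-processing, but the cost-agnostic learner must fix its scores before it sees the cost matrix. For normalized binary classification, the worst-case gap is exactly $1/(4(k+1)^2)$. Over all bounded cost matrices on $n$ labels there are three regimes: the gap is $\Theta(k^{-2})$ for $n=2$, $\Theta(k^{-4/3})$ for $n=3$, and $\Theta(\min\{1,n/k\})$ for $n\ge4$, with universal constants. For tasks with two reports, each of which a single cost-sensitive score solves exactly, the gap is $\min\{n,k\}^{3/2}/k^2$ up to logarithmic factors. The lower bounds hold for every training loss and every link.

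## 1 Introduction

A model trained without knowing its downstream costs can be reused by many decision-makers. When the model is small, this reuse has a price. Finocchiaro, Shah, and Tambe (2025), henceforth FST, give a distribution on which every cost-sensitive Bayes boundary is a line. A linear model trained on a cost-sensitive embedding recovers the boundary. One trained on a symmetric cost-agnostic loss does not, whatever threshold is applied to it.

That separation is qualitative. It concerns one score, two labels, and one family of losses, and it disappears if the model keeps a second score. It leaves open whether a better loss, a better link, or a few more scores would always close the gap.

We show that they would not, and we find the size of the largest remaining gap. With $n$ labels, $k$ scores, and $m:=\min\{n,k\}$, the answer is as follows.

| Labels | Two reports | Any finite number of reports |
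|---|---|---|
| $n=2$ | exactly $\frac1{4(k+1)^2}$ for normalized costs | $\Theta(k^{-2})$ |
| $n=3$ | $\Theta(k^{-2})$ | $\Theta(k^{-4/3})$ |
| $n\ge4$ | $\tilde\Theta(m^{3/2}/k^2)$, and $\Theta(k^{-2})$ for fixed $n$ | $\Theta(m/k)$ |

In every lower bound, a cost-sensitive model of the same size has zero regret. For example, a model with one linear score per class can trail its cost-sensitive counterpart by a universal constant, however it is trained and post-processed. Guaranteeing a small gap $\epsilon$ takes $\Theta(\epsilon^{-1/2})$ scores with two labels, $\Theta(\epsilon^{-3/4})$ with three, and $\Theta(n/\epsilon)$ with four or more.

Section 2 gives the extremal binary example, and Section 3 formalizes the question. Section 4 settles the binary case. Section 5 reduces the general case to cutting the probability simplex with hyperplanes, and Sections 6–8 solve that problem. Proofs of lemmas are deferred to Appendix A.

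## 2 Motivating example

Let $\ell^\alpha$ charge $\alpha$ for a false positive and $1-\alpha$ for a false negative. Writing $p=\Pr[Y=1\mid X]$, a suboptimal decision has excess cost $|p-\alpha|$.

In the example of FST, $p$ is a function of $x_1/x_2$, so the optimal boundaries rotate within a plane. In ours, they point in more directions than the model can retain.

**Example 1.** Let $K=k+1$ and $\delta>0$. Independently draw $J$ uniformly from $\{1,\dots,K\}$, a fair bit $Z$, and $U_0,\dots,U_K$ uniformly from $(0,1)$. Define $X\in\mathbb R^{K+1}$ by
$$X_i=U_i\ \ (i<J),\qquad X_J=\delta(U_J+Z-1),\qquad X_i=-U_i\ \ (i>J),$$
and let $Y=1$ with probability $(J-1+Z)/K$.

The signs of $X$ determine this probability, and $X_i>0$ exactly when $p\ge i/K$. Thus every $\ell^\alpha$ is solved by the sign of one coordinate.

**Proposition 1.** In Example 1, for every $W\in\mathbb R^{k\times(K+1)}$ there is an $\alpha$ such that every classifier $\psi(WX)$ has $\ell^\alpha$-regret at least $(1-k\delta)/(4K^2)$.

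*Proof.* Since $K>k$, there is a nonzero $v\in\ker W$ with $v_0=0$. Scale it so that $v_j=1=\|v\|_\infty$ for some $j\ge1$, and condition on $J=j$.

Adding $\delta v$ to $X$ leaves $WX$ unchanged. It carries the law of $X_j$ given $Z=0$ to its law given $Z=1$, and it shifts $k$ other uniform coordinates by at most $\delta$ each. The two conditional laws of $WX$ are therefore within total variation distance $k\delta$.

For $\alpha=(j-\frac12)/K$, the optimal decision on this event is $Z$. Any link errs with conditional probability at least $(1-k\delta)/2$. Each error costs $1/(2K)$, and $\Pr[J=j]=1/K$. ∎

For $k=1$, the regret approaches $1/16$ with three bounded features.

## 3 Background and Related Work

Data are drawn from a distribution $P$ on $\mathbb R^d\times[n]$, with $n\ge 2$. We write $p=p(X)\in\Delta_n$ for the conditional label distribution, and identify it with a scalar when $n=2$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line.

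### 3.1 Decision losses and regret

A *cost matrix* $\ell$ has one row $\ell_r\in[0,1]^n$ for each of finitely many reports $r$. Its negative Bayes risk $\phi_\ell(p)=\max_r(-\ell_r\cdot p)$ is convex. The best post-processing of a statistic $Z$ has regret
$$\operatorname{Reg}_\ell(Z):=\inf_\psi\mathbb E[\ell_{\psi(Z)}\cdot p]-\mathbb E\min_r\ell_r\cdot p=\mathbb E\phi_\ell(p)-\mathbb E\phi_\ell(\mathbb E[p\mid Z]).\tag{1}$$
Randomized links do not lower this quantity, and extra information does not raise it.

We call the right side of (1) the *Jensen gap* of $\phi_\ell$. Suppose $\phi$ is a finite maximum of functions $a\cdot p$ with $\|a\|_\infty\le B$. Then the cost matrix with rows $(B\mathbf 1-a)/(2B)$ has regret equal to the Jensen gap of $\phi$ divided by $2B$.

### 3.2 Linear boundaries

For $a\in\mathbb R^n$, the *cut* $s_a(p)$ equals $1$ if $a\cdot p\ge0$ and $-1$ otherwise. Affine thresholds are included, since $\mathbf1\cdot p=1$. Cuts are the Bayes rules of two-report tasks.

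**Assumption 1.** For every $a\in\mathbb R^n$, there is a $w\in\mathbb R^d$ with $s_a(p(X))\,(w\cdot X)>0$ almost surely.

This is FST's minimizability assumption, imposed on all two-report tasks at once and with a convention for ties. Their running example and Example 1 both satisfy it. Under it, their consistency theorem for embeddings shows that cost-sensitive training of one score drives the regret of any two-report task to zero.

### 3.3 The main question

For a family $\mathcal L$ of cost matrices and $k\ge1$, define
$$\operatorname{Gap}_{\mathcal L}(n,k):=\sup_{d,P}\ \inf_{W\in\mathbb R^{k\times d}}\ \sup_{\ell\in\mathcal L}\Big[\operatorname{Reg}_\ell(WX)-\inf_{W'\in\mathbb R^{k\times d}}\operatorname{Reg}_\ell(W'X)\Big],$$
where $P$ ranges over distributions satisfying Assumption 1. We use the subscripts $\mathrm{bin}$ for $\{\ell^\alpha\}$, $\mathrm{two}$ for all two-report matrices, and $\mathrm{all}$ for all matrices.

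The matrix $W$ may depend on $P$, and the link may depend on both $P$ and $\ell$. A lower bound therefore covers every cost-agnostic training procedure, activation, and intercept.

Earlier work has observed that costs affect the slope of a linear classifier as well as its threshold (Bach et al., 2006), and has combined weighted classifiers for dimension reduction (Shin et al., 2017). The closest quantitative results concern omnipredictors (Gopalan et al., 2022). Hu et al. (2025) use $O(\epsilon^{-2})$ scores to compete with linear predictors on binary matching losses. Bateni et al. (2026) show that $n-1$ scores give an exact guarantee for multiclass matching losses, and that fewer do not. Their losses are convex in the score. For cost matrices, our results show that $n-1$ scores can leave a constant gap and that no number of scores removes it.

Rivkin et al. (2026) also find an exceptional exponent at three labels, in the sample complexity of omniprediction. Our bounds concern representation and hold with unlimited data. We credit proof techniques where they are used.

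## 4 The Binary Gap is Exactly $1/(4(k+1)^2)$

Example 1 cannot be improved. The matching construction stores $k$ cost-sensitive classifiers and lets each decision-maker choose among them and the two constant rules. Geometrically, it approximates a concave function by tangents, as in Rote (1992).

**Theorem 1.** For every $k\ge1$,
$$\operatorname{Gap}_{\rm bin}(2,k)=\frac1{4(k+1)^2}\le\operatorname{Gap}_{\rm all}(2,k)\le\frac1{2(k+1)^2}.$$

*Proof.* The lower bounds follow from Proposition 1 as $\delta\to0$. For the upper bounds, let $K=k+1$. The graph of the distribution function of $p$, with its jumps filled in, is a monotone path from $(0,0)$ to $(1,1)$. Choose points $(c_i,t_i)$ on it with $c_i+t_i=2i/K$, for $0\le i\le K$.

We need events $A_i$ of probability $1-t_i$ with $\{p>c_i\}\subseteq A_i\subseteq\{p\ge c_i\}$. Take $A_0$ to be the whole space and $A_K=\emptyset$.

Each other $A_i$ uses one score. Assumption 1 gives almost surely nonzero scores $w^+\cdot X$ and $w^-\cdot X$ that are positive exactly on $\{p\ge c_i\}$ and $\{p>c_i\}$, respectively. For $\theta\in[0,1]$, the score $((1-\theta)w^++\theta w^-)\cdot X$ is positive when $p>c_i$ and negative when $p<c_i$. When $p=c_i$, it changes sign at one value of $\theta$. Taking $\theta$ to be a quantile of this value, and randomizing when the score is zero, gives $A_i$.

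If $\alpha=c_i$, predicting $1$ on $A_i$ is optimal. Otherwise, $c_i<\alpha<c_{i+1}$ for some $i$. The regrets of $A_i$ and $A_{i+1}$ are at most
$$(\alpha-c_i)\Pr[A_i,\ p<\alpha]\qquad\text{and}\qquad(c_{i+1}-\alpha)\Pr[A_{i+1}^c,\ p>\alpha].$$
The two events are disjoint subsets of $A_i\setminus A_{i+1}$. By the AM–GM inequality, the geometric mean of the two bounds is at most
$$\tfrac14(c_{i+1}-c_i)(t_{i+1}-t_i)\le\frac1{4K^2}.$$
The smaller regret is no larger than this.

Finally, every $\phi_\ell$ has slopes in $[-1,1]$. It is therefore an affine function plus a nonnegative combination of functions $(p-\alpha)_+$, with total weight at most $2$. The Jensen gap of $(p-\alpha)_+$ is $\operatorname{Reg}_{\ell^\alpha}$, which proves the last inequality. ∎

## 5 In the Worst Case, a Linear Score is Worth One Cut

A *$k$-cut partition* $\Pi$ divides $\Delta_n$ according to the values of at most $k$ cuts. We also write $\Pi$ for the random cell containing $p$. Under Assumption 1, some $k$ scores determine this cell, so partitions give upper bounds on the gap.

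For lower bounds, the difficulty is that a real-valued score can carry many bits. The next lemma removes this advantage. It assigns one feature to each cut and gives the features random, widely separated magnitudes. An isolation argument in the style of Mulmuley et al. (1987) then shows that any $k$ scores effectively reveal only $k$ signs.

**Lemma 1.** Let $\mu$ be a distribution on $\Delta_n$ and $\nu$ a distribution on $\mathcal L$. Suppose that:

1. for each $\ell$ drawn from $\nu$, some $k$ cuts determine an optimal report throughout the support of $\mu$;
2. when $p\sim\mu$, every $k$-cut partition satisfies $\mathbb E_{\ell\sim\nu}\operatorname{Reg}_\ell(\Pi)\ge\epsilon$.

Then $\operatorname{Gap}_{\mathcal L}(n,k)\ge\epsilon$. The witnessing feature distributions have bounded support and a density.

For upper bounds, we use a second point $p'$ such that $p,p'$ are conditionally independent and identically distributed given $\Pi$. Choosing the optimal report for $p'$ is a valid randomized link.

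## 6 Two-Report Tasks Have Gap $\tilde\Theta(m^{3/2}/k^2)$

On a two-report task, the link just described has regret at most
$$D(\Pi):=\sup_{a\in[-1,1]^n}\mathbb E\big[\,|a\cdot p|\,\mathbf1\{s_a(p)\ne s_a(p')\}\big].$$
Let $\Lambda=\log(2nk)$.

**Lemma 2.** For every distribution of $p$, some $k$-cut partition satisfies
$$D(\Pi)\le C\min\{\Lambda^3m^{3/2},\ n^2\log n\}/k^2.$$

Half of the cuts make the cells small, and the other half are chosen greedily. We charge each greedy step to the information it reveals, following the analysis of posterior sampling by Haussler, Kearns, and Schapire (1994), and we do so at all scales simultaneously. A related square-root dependence on dimension appears in online inverse linear optimization (Sakaue, 2026).

**Theorem 2.** For all $n\ge2$ and $k\ge1$,
$$\frac{c\,m^{3/2}}{k^2}\le\operatorname{Gap}_{\rm two}(n,k)\le\frac{C\min\{\Lambda^3m^{3/2},\ n^2\log n\}}{k^2}.$$

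*Proof.* Lemma 2 gives the upper bound. The lower bound starts with the cell-counting argument used in one-bit sensing (Jacques et al., 2013).

Let $j=\min\{\lfloor n/2\rfloor,k\}\ge m/3$. Draw $\theta$ uniformly from $[-1,1]^j$, and give labels $2i-1$ and $2i$ probabilities $(1+\theta_i)/(2j)$ and $(1-\theta_i)/(2j)$. A $k$-cut partition has at most $(ek/j)^j$ cells on this cube.

Put $\bar\theta=\mathbb E[\theta\mid\Pi]$ and $v=\mathbb E|\theta-\bar\theta|^2/j$. The differential entropy of $\theta$ given $\Pi$ is at least $j\log2-j\log(ek/j)$. By the Gaussian maximum entropy bound, it is at most $\frac j2\log(2\pi ev)$. Hence $v\ge c(j/k)^2$.

Draw $z$ uniformly from $\{-1,1\}^j$ and $t$ uniformly from $[-7,7]$. Set
$$a_{2i-1}=\frac{z_i-t/\sqrt j}8,\qquad a_{2i}=\frac{-z_i-t/\sqrt j}8,$$
with all other coordinates zero. Let the two rows of $\ell$ be the positive and negative parts of $a$. Write $V=z\cdot\theta/\sqrt j$ and $\bar V=z\cdot\bar\theta/\sqrt j$. Since $a\cdot p=(V-t)/(8\sqrt j)$,
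$$\operatorname{Reg}_\ell(\Pi)\ge\frac1{8\sqrt j}\,\mathbb E\big[\,|V-t|\,\mathbf1\{t\text{ is strictly between }V\text{ and }\bar V\}\big].$$
When $|V|,|\bar V|\le7$, the integrand averages over $t$ to $(V-\bar V)^2/28$.

Fix $\theta$ and $\bar\theta$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality, $(V-\bar V)^2\ge|\theta-\bar\theta|^2/(2j)$ with probability at least $1/12$ over $z$. By Chebyshev's inequality, $\max\{|V|,|\bar V|\}>7$ with probability at most $2/49<1/12$.

The average regret is therefore at least $cv/\sqrt j\ge cj^{3/2}/k^2$. Each $\ell$ is solved by one cut, so Lemma 1 applies. ∎

## 7 Three Labels Have Gap $\Theta(k^{-4/3})$

With two labels, every task decomposes into two-report tasks. With three labels, two-report tasks still control all others, but with a loss in the exponent.

**Lemma 3.** If $n=3$, then $\operatorname{Reg}_\ell(\Pi)\le C\,D(\Pi)^{2/3}$ for every distribution of $p$, finite partition $\Pi$, and cost matrix $\ell$.

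The proof builds a random line from the sublevel sets of a convex function, using ideas from polytope approximation (Dudley, 1974; Arya et al., 2012).

To show that this exponent is the right one, we place close pairs of points on opposite sides of many circles. Fix an integer $M\ge2$, and let $\kappa=M^{-2}$. Let $O$ be the $M^2$ points of $(6\mathbb Z+3)^2$ in $[0,6M]^2$. Given radii $\rho_o\in[1,2]$, a *random pair* consists of the points $o+(\rho_o\pm\kappa)u$, where $o\in O$ and the unit vector $u$ are uniform.

**Lemma 4.** The radii can be chosen so that every halfplane separates a random pair with probability at most $CM^{-3}$.

**Theorem 3.** $\operatorname{Gap}_{\rm all}(3,k)=\Theta(k^{-4/3})$.

*Proof.* Lemmas 2 and 3 give the upper bound. For the lower bound, Theorem 2 handles bounded $k$, so assume $k$ is large.

Take $M=\lceil Ck^{1/3}\rceil$, with $C\ge2$ large enough that any $k$ halfplanes leave a random pair unseparated with probability at least $1/2$. Let $q$ be a uniformly chosen endpoint of the pair, and let $\mu$ be the law of
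$$p=\Big(\frac{q_1}{12M},\ \frac{q_2}{12M},\ 1-\frac{q_1+q_2}{12M}\Big).$$

*The tasks.* Choose $S\subseteq O$ uniformly among subsets of size $\lfloor k/(126M)\rfloor$. This size lies between $cM^2$ and $M^2$. Let $T$ contain $20M$ equally spaced points on each circle whose center is in $S$. Define
$$\phi_S(q)=|q|^2+\max\Big\{\max_{o\in S}\big(\rho_o^2-|q-o|^2\big),\ \max_{z\in T}\big(-|q-z|^2\big)\Big\}.$$
The quadratic terms cancel, so $\phi_S$ is a maximum of at most $21M|S|\le k/6$ affine functions. As functions of $p$, they have coefficients of size $O(M^2)$.

*Each task is solved by $k$ cuts.* The two-dimensional regions on which the pieces of $\phi_S$ are maximal form a convex subdivision of the plane. Its adjacency graph is planar, so it has at most $k/2$ edges. A point belongs to a region exactly when that region's piece is at least as large as every neighboring piece. Two cuts per edge, one in each orientation, therefore identify an optimal report.

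*Any fixed $k$ cuts have large average regret.* Consider a pair with $o\in S$. The maximum in the definition of $\phi_S$ equals zero at the pair's midpoint. It is at least $2\kappa-\kappa^2$ at the inner endpoint. It is at least $-\kappa$ at the outer endpoint, which lies within $\kappa+\sqrt\kappa/3\le\sqrt\kappa$ of $T$. The pair's Jensen gap is thus at least
$$\kappa^2+\tfrac12(\kappa-\kappa^2)\ge\kappa/2.$$

Reveal the pair, though not the endpoint, in addition to $\Pi$. Each unseparated pair with $o\in S$ still contributes this gap. Averaging over $S$ and rescaling to a cost matrix gives regret at least
$$\frac c{M^2}\cdot\frac{|S|}{M^2}\cdot\frac12\cdot\frac\kappa2\ge cM^{-4}\ge ck^{-4/3}.$$
Lemma 1 completes the proof. ∎

## 8 Four or More Labels Have Gap $\Theta(\min\{1,n/k\})$

A fourth label leaves room for a curved surface, which planes follow poorly. From this point on, random cuts drawn without reference to the distribution of $p$ are optimal up to a constant.

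Our upper bound combines Cauchy projections (Datar et al., 2004) with the leave-one-out argument of Haussler, Kearns, and Schapire (1994). We use two published facts.

* **One-inclusion density** (Haussler, Littlestone, and Warmuth, 1994). A subset $A$ of a Boolean cube with VC dimension at most $n$ spans at most $n|A|$ cube edges.
* **Densities of sums** (Rudelson and Vershynin, 2015). If independent real random variables $\xi_i$ have densities bounded by $B$, and $\sum_i\beta_i^2=1$, then $\sum_i\beta_i\xi_i$ has density bounded by $\sqrt2B$.

**Theorem 4.** For all $n\ge4$ and $k\ge1$,
$$c\min\{1,n/k\}\le\operatorname{Gap}_{\rm all}(n,k)\le\min\{1,\ 96n/(k+1)\}.$$

*Proof of the upper bound.* Regret never exceeds $1$. Acting optimally for $p'$ has regret at most $\|p-p'\|_1$ at $p$, so it suffices to bound $\mathbb E\|p-p'\|_1$.

Draw the cut $a\cdot p\ge\tau$, where $a$ has independent standard Cauchy coordinates and $\tau$ is uniform on $[-6,6]$. For fixed $p\ne p'$, each of $a\cdot p$, $a\cdot p'$, and $a\cdot(p-p')/\|p-p'\|_1$ is standard Cauchy. With probability at least $\frac12-\frac18-\frac18$, the first two lie in $[-6,6]$ and the third has magnitude at least $1$. The cut therefore separates $p$ from $p'$ with probability at least $\|p-p'\|_1/48$.

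Now fix any $k+1$ cuts. Their sign patterns have VC dimension at most $n$. Let $\pi(s)$ be the probability of pattern $s$. Let $e_t$ be the probability that cut $t$ separates $p,p'$, when this pair is drawn using the partition formed by the other $k$ cuts. Summing over cube edges,
$$\sum_te_t=\sum_{\{s,s'\}}\frac{2\pi(s)\pi(s')}{\pi(s)+\pi(s')}\le2\sum_{\{s,s'\}}\min\{\pi(s),\pi(s')\}\le2n.$$
The last step applies one-inclusion density to $\{s:\pi(s)>\lambda\}$ and integrates over $\lambda>0$.

For independent random cuts, symmetry gives $\mathbb Ee_{k+1}\le2n/(k+1)$. Hence some $k$ cuts satisfy $\mathbb E\|p-p'\|_1\le96n/(k+1)$. ∎

*Proof of the lower bound.* Theorem 2 handles $k\le3$. Otherwise set
$$j=\lfloor m/4\rfloor,\qquad b=\big\lfloor\sqrt{k/(3j)}\big\rfloor\ge1,\qquad\kappa=(64b)^{-2}.$$
Then $3jb^2\le k$ and $cj/k\le\kappa\le j/(256k)$.

Independently for each $i\le j$, draw $v_i$ uniformly from $[0,1]^2$ and a uniform sign $\sigma_i$. Put $z_i=|v_i|^2+\kappa\sigma_i$. Give the $i$th block of four labels the probabilities
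$$\frac1{6j}\big(v_{i,1},\ v_{i,2},\ 1+z_i,\ 5-v_{i,1}-v_{i,2}-z_i\big).$$
Any remaining labels get probability zero. This defines $\mu$.

*Each cut reveals little about $\sigma$.* A cut takes the form $A(v)+\kappa\beta\cdot\sigma\ge0$, where $A(v)$ is $\sum_i\beta_i|v_i|^2$ plus an affine function of $v$. If $\beta=0$, then $v$ determines the cut. Otherwise normalize so that $|\beta|=1$.

For any fixed $o$, the variable $|v_i-o|^2$ has density at most $\pi$, by the formula for the area of an annulus. Complete the square in each block with $\beta_i\ne0$. The other blocks only add an independent term, so $A(v)$ has density at most $\sqrt2\pi$.

Given $v$, Hoeffding's inequality shows that the cut differs from the sign of $A(v)$ with probability at most $e^{-A^2/(2\kappa^2)}$. The binary entropy of a probability $t$ is at most $2\sqrt t$. The entropy of the cut given $v$ is therefore at most
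$$2\,\mathbb Ee^{-A^2/(4\kappa^2)}\le4\sqrt2\,\pi^{3/2}\kappa\le32\kappa.$$

For a $k$-cut partition, put $\bar\sigma_i=\mathbb E[\sigma_i\mid\Pi,v]$. Pinsker's inequality and the independence of the signs give
$$\tfrac12\sum_i\mathbb E\bar\sigma_i^2\le\sum_iI(\sigma_i;\Pi\mid v)\le H(\Pi\mid v)\le32k\kappa\le j/8.$$
Consequently,
$$\frac1j\sum_i\mathbb E|\bar\sigma_i|\le\frac12.\tag{2}$$

*The tasks.* Divide $[0,1]^2$ into $64^2$ equal square tiles, and choose one tile $Q$ uniformly. Divide $Q$ into $b^2$ squares of side $\sqrt\kappa$, and let $T$ be the set of their centers. Define
$$\phi_Q=\frac1j\sum_i\max\Big\{z_i,\ \max_{o\in T}\big(2o\cdot v_i-|o|^2\big)\Big\}.$$
A report selects one affine piece in each block. Each of $v_{i,1}/j$, $v_{i,2}/j$, $z_i/j$, and $1/j$ is a linear function of block $i$ with bounded coefficients. Thus $\phi_Q$ is a finite maximum of functions $a\cdot p$ with $\|a\|_\infty\le C$.

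In each block, $2(b-1)$ cuts locate the center nearest to $v_i$, and $b^2$ cuts compare $z_i$ with the other pieces. In total, at most $3jb^2\le k$ cuts determine an optimal report.

*The regret.* Reveal $v$ in addition to $\Pi$. Up to a function of $v_i$, the $i$th summand is $F(\sigma_i)$, where
$$F(s)=\max\{\kappa s,\ -\operatorname{dist}(v_i,T)^2\}.$$
If $v_i\in Q$, the squared distance is at most $\kappa/2$. The chord of $F$ over $[-1,1]$ then exceeds $F(s)$ by at least $\kappa(1-|s|)/4$. This summand therefore has conditional Jensen gap at least $\kappa(1-|\bar\sigma_i|)/4$. The other summands have nonnegative gaps.

Averaging over $Q$ and using (2), the Jensen gap of $\phi_Q$ is at least $64^{-2}\kappa/8\ge cm/k$. Rescaling and Lemma 1 finish the proof. ∎

## 9 Conclusion and Discussion

FST's separation survives every choice of cost-agnostic loss, every link, and every fixed number of linear scores. Theorems 1, 3, and 4 give its largest possible size, up to universal constants, for every number of labels and scores.

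These are worst-case statements about population risk, and the upper bounds make no claim of efficient training. The multiclass lower bounds use high-dimensional features with very small margins. Those in Theorems 3 and 4 also use tasks whose number of reports grows with $k$.

**Future work.** Theorem 2 leaves a logarithmic factor when $n$ grows. It also remains open how the gap depends on the feature dimension, the margin, and a prescribed number of reports.

## A Deferred Proofs

### A.1 Proof of Lemma 1

*Reduction to finite support.* We have
$$\operatorname{Reg}_\ell(\Pi)=\sum_{A\in\Pi}\min_r\ \ell_r\cdot\int_Ap\,d\mu+\int\phi_\ell\,d\mu.$$
Replace $\mu$ by the empirical distribution of a growing sample. The cells of all $k$-cut partitions form a VC class, so the integrals $\int_Ap\,d\mu$ converge uniformly in $A$. There are at most $2^k$ cells, so the first term converges uniformly in $\ell$ and $\Pi$. The $\nu$-average of the second term converges by the law of large numbers. We may thus assume that $\mu$ has finite support, at an arbitrarily small loss in $\epsilon$.

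*The features.* Let $s_1,\dots,s_d$ be all the distinct restrictions of cuts to this support. Fix an integer $N$ and $\lambda\in(0,1)$. Independently draw $p\sim\mu$, integers $T_i$ uniformly from $[N]$, and $U_i$ uniformly from $[1,2]$. Set
$$X_i=s_i(p)\lambda^{T_i}U_i,$$
and draw $Y$ from $p$. The signs of $X$ determine $p$, so $p(X)=p$. Assumption 1 holds with coordinate vectors. By the first hypothesis, each task drawn from $\nu$ has a $k$-score model with zero regret.

*Isolating a basis.* Fix $W$. Deleting dependent rows loses no information, so assume $W$ has full row rank. (The case $W=0$ is immediate.) For each column basis $B\subseteq[d]$, define
$$V(B)=|\det W_B|\prod_{i\in B}\lambda^{T_i}.$$
Let $B=B(T)$ maximize $V$. Call $T$ *good* if every other basis $B'$ satisfies $V(B')\le\lambda V(B)$.

Suppose some $B'$ violates this, and take $i\in B\setminus B'$. The maximum of $V$ over bases containing $i$, divided by its maximum over bases omitting $i$, then lies in $[1,1/\lambda)$. This ratio is $\lambda^{T_i}$ times a function of the other exponents, so at most one value of $T_i$ places it in that interval. A union bound gives $\Pr[T\text{ is not good}]\le d/N$.

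*Simulating the scores.* Reveal $T$ to the decision-maker, and suppose it is good. Observing $WX$ is equivalent to observing $W_B^{-1}WX$. Its coordinate indexed by $i\in B$, after division by $\lambda^{T_i}$, has the form $s_i(p)U_i+E_i$. The error $E_i$ depends only on $p$, $T$, and $(U_j)_{j\notin B}$. By Cramer's rule,
$$|E_i|\le2\sum_{j\notin B}\frac{V((B\setminus\{i\})\cup\{j\})}{V(B)}\le2d\lambda,$$
where $V=0$ on sets that are not bases.

Condition on $p$, $T$, and $(U_j)_{j\notin B}$. The errors then shift independent uniform variables by fixed amounts. Removing them changes the joint law of $p$ and the observation by at most $2d^2\lambda$ in total variation.

Without the errors, the observation is a randomization of $(s_i(p))_{i\in B}$. Let $\Pi_T$ be the corresponding $k$-cut partition. Since $T$ is independent of $p$, every $\ell$ satisfies
$$\operatorname{Reg}_\ell(WX)\ge\mathbb E_T\operatorname{Reg}_\ell(\Pi_T)-d/N-2d^2\lambda.$$
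Average over $\nu$. The error terms do not depend on $W$, and they vanish as $N\to\infty$ and $\lambda\to0$. ∎

### A.2 Proof of Lemma 2

We prove the bound using $2k$ cuts. Replacing $k$ by $\lfloor k/2\rfloor$ changes only the constant, and the case $k=1$ is trivial.

*Small cells.* For each label $y$, use $\lfloor k/n\rfloor$ thresholds to divide the range of $\log(p_y+1/n)$ into equal intervals. Their length is at most $\zeta=n\log(n+1)/k$. Two points in the same cell satisfy $|p_y-p'_y|\le\zeta(p_y+p'_y+1/n)$. The resulting partition $\Pi_0$ therefore has cells of $\ell_1$-diameter at most
$$\eta:=\min\{2,3\zeta\}\le3\Lambda m/k.$$

*Greedy cuts.* For $t=1,\dots,k$, choose $a_t$ attaining at least half the supremum in $D(\Pi_{t-1})$. Add its cut to obtain $\Pi_t$.

*An auxiliary partition.* Fix $0<\lambda\le\eta$. We claim that each cell of $\Pi_0$ can be divided into at most $N(\lambda)$ parts, on each of which every $a_t\cdot p$ varies by at most $\lambda$, with
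$$\log N(\lambda)\le\min\{n\log(5\eta/\lambda),\ C\Lambda^2\eta^2/\lambda^2\}.\tag{3}$$
The first bound is the volumetric bound for covering an $\ell_1$-ball of radius $\eta$ by balls of radius $\lambda/2$.

The second is Maurey's sampling argument. After translation, each point of the cell is the mean of a random vector in $\{\pm\eta e_y:y\in[n]\}$. Average $s=\lceil8\eta^2\lambda^{-2}\log(4k)\rceil$ independent copies. By Hoeffding's inequality, with positive probability the average approximates all $k$ inner products to within $\lambda/2$. There are at most $(2n)^s$ possible averages, which proves (3). Call the resulting partition $G$.

*Charging regret to entropy.* Draw $p,p'$ using $\Pi_{t-1}$, and let
$$b_t(\lambda)=\Pr\big[\,|a_t\cdot p|>\lambda,\ s_{a_t}(p)\ne s_{a_t}(p')\big].$$
On this event, the whole part $G(p)$ lies on $p$'s side of the new cut. It is therefore disjoint from the cell $\Pi_t(p')$.

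Condition on a cell of $\Pi_{t-1}$. For a part $A$ of $G$, let $\pi_A$ be the conditional probability that $\Pi_t(p')$ meets $A$. Given $G(p)=A$, the law of $\Pi_t(p)$ is supported on cells that meet $A$. Its relative entropy from the law of $\Pi_t(p')$ is thus at least $-\log\pi_A\ge1-\pi_A$. Averaging gives
$$b_t(\lambda)\le I(G;\Pi_t\mid\Pi_{t-1})=H(G\mid\Pi_{t-1})-H(G\mid\Pi_t).$$
Hence $\sum_tb_t(\lambda)\le\min\{k,\log N(\lambda)\}$.

When a cut separates $p$ from $p'$, we have $|a_t\cdot p|\le\|p-p'\|_1\le\eta$. Integrating over $\lambda$ therefore yields
$$\min_tD(\Pi_{t-1})\le\frac2k\int_0^\eta\min\{k,\log N(\lambda)\}\,d\lambda.$$
The first bound in (3) makes the integral $O(n\eta)$, which gives $Cn^2\log n/k^2$.

For the other estimate, split the integral at $\eta/\sqrt m$. Below this point, use the bound $k$ if $m=k$, and the first bound in (3) if $m=n$. Above it, use the second bound in (3). The total is at most $C\Lambda^2\eta\sqrt m$, which gives $C\Lambda^3m^{3/2}/k^2$. ∎

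### A.3 Proof of Lemma 3

Use coordinates $q=(p_1,p_2)$. Extend $\phi_\ell$ to $\mathbb R^2$ as the maximum of its affine pieces, and put $f(q)=\phi_\ell(q)+|q|^2/2$. Fix an optimal report at each point, and let $\nabla f(q)$ denote the corresponding subgradient. On the simplex, it lies in $[-1,2]^2$.

For two points of the simplex, define
$$w=\nabla f(q)-\nabla f(q'),\qquad\gamma=w\cdot(q-q')\in[0,6].$$
The report that is optimal at $q'$ has regret at most $\gamma$ at $q$. Thus $\operatorname{Reg}_\ell(\Pi)\le\mathbb E\gamma$.

**Claim.** For each $g\in(0,6]$, there is a random halfplane $\{z:e\cdot z\ge\tau\}$, with $|e|=1$, such that every pair with $g\le\gamma\le2g$ satisfies
$$\mathbb E_{e,\tau}\big[\,|e\cdot(q-q')|\,\mathbf1\{q,q'\text{ are separated}\}\big]\ge cg^{3/2}.\tag{4}$$

*Construction.* Let $f^*$ be the convex conjugate of $f$, and put
$$h(z,u)=f(z)+f^*(u)-u\cdot z\ge0,\qquad K_u=\{z:h(z,u)\le5g\}.$$
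As a function of $z$, $h$ is $1$-strongly convex with minimum zero. So $K_u$ is a convex body of diameter at most $2\sqrt{10g}<7\sqrt g$.

By John's theorem, $K_u$ contains an ellipse whose dilation by $2$ about its center contains $K_u$. Let its orthonormal axes be $e_1,e_2$, with semi-axis lengths $b_1,b_2$.

Draw $u$ uniformly from $[-4,5]^2$ and $i$ uniformly from $\{1,2\}$. Take $e=e_i$, and draw $\tau$ uniformly from the projection of the dilated ellipse onto $e_i$. This interval has length $4b_i$.

*Many values of $u$ capture the pair.* Fix a pair with $g\le\gamma\le2g$. Consider the rectangle of points
$$u=\nabla f(q')+\theta w+\zeta,\qquad\theta\in[\tfrac13,\tfrac23],\quad\zeta\perp w,\quad|\zeta|\le\sqrt g.$$
It lies in $[-4,5]^2$ and has area $\frac23|w|\sqrt g$.

The convex function $h(q,\cdot)$ vanishes at $\nabla f(q)$ and is at most $\gamma$ at $\nabla f(q')$. It is therefore at most $2g$ at $u-\zeta$. It is also nonnegative with $1$-Lipschitz gradient, so $|\nabla_uh|^2\le2h$. This gives
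$$h(q,u)\le2g+2\sqrt g\,|\zeta|+|\zeta|^2/2\le5g.$$
The same argument applies to $q'$. Hence $q,q'\in K_u$ throughout the rectangle.

*These bodies are thin in direction $w$.* For $z,z'\in K_u$, the subgradient inequalities for $h(\cdot,u)$ at $q$ and $q'$ give
$$((1-\theta)w-\zeta)\cdot(z-q)\le5g,\qquad(-\theta w-\zeta)\cdot(z'-q')\le5g.$$
Each term involving $\zeta$ has magnitude at most $7g$. Thus $w\cdot(z-q)\le36g$ and $-w\cdot(z'-q')\le36g$. Adding them gives $w\cdot(z-z')\le74g$. In particular, $b_i|w\cdot e_i|\le37g$ for both axes.

Since $\gamma\ge g$, some axis satisfies $(w\cdot e_i)(e_i\cdot(q-q'))\ge g/2$. For that axis,
$$|e_i\cdot(q-q')|\ge\max\Big\{\frac{b_i}{74},\ \frac g{2|w|}\Big\}.$$
The random threshold then separates the pair with probability at least $1/296$. The left side of (4) is therefore at least
$$\frac{\frac23|w|\sqrt g}{81}\cdot\frac12\cdot\frac1{296}\cdot\frac g{2|w|}=cg^{3/2},$$
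which proves the claim.

*Conclusion.* A halfplane that separates two points of the simplex has $|\tau|\le1$, so it is a cut $s_a$ with $\|a\|_\infty\le2$. On separated pairs, $|e\cdot(q-q')|=|a\cdot p|+|a\cdot p'|$. For each fixed halfplane, the integrand of (4) thus has mean at most $4D(\Pi)$ over $p,p'$.

Averaging (4) gives $\Pr[g\le\gamma\le2g]\le CD(\Pi)g^{-3/2}$. Summing over dyadic scales gives a bound of the same form for $\Pr[\gamma\ge g]$. Hence
$$\operatorname{Reg}_\ell(\Pi)\le\int_0^\infty\min\{1,CD(\Pi)g^{-3/2}\}\,dg\le CD(\Pi)^{2/3}.\qquad∎$$

### A.4 Proof of Lemma 4

Discretize unit normals at precision $\kappa/(18M)$ and offsets at precision $\kappa/2$. This gives $O(M^6)$ reference lines. For any line meeting the square, the signed distance to it agrees with the signed distance to some reference line to within $\kappa$, throughout the square. If the original line separates a pair, the pair's midpoint is then within $2\kappa$ of that reference line.

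Fix a reference line, and let $t_o$ be its distance from $o$. Only the $O(M)$ centers with $t_o\le3$ matter. For these, put
$$\xi_o=(|\rho_o-t_o|+\kappa)^{-1/2}.$$
For a uniform angle $\omega$, the variable $\rho_o\cos\omega$ has density $1/(\pi\sqrt{\rho_o^2-s^2})$ at $s$. It follows that
$$\Pr_\omega\big[\,|\rho_o\cos\omega-t_o|\le2\kappa\big]\le C\kappa\xi_o.\tag{5}$$
Indeed, the probability is zero if $t_o>\rho_o+4\kappa$, and it is $O(\sqrt\kappa)$ if $|t_o-\rho_o|\le4\kappa$. In the remaining case, the density on the relevant interval is $O((\rho_o-t_o)^{-1/2})$.

Now choose the radii independently and uniformly from $[1,2]$. Then $\xi_o\le M$, $\mathbb E\xi_o\le3$, and $\mathbb E\xi_o^{3/2}\le7$. Hence $\mathbb E\xi_o^2\le7\sqrt M$. For $\beta=(\log M)/(2M)$, the exponential series gives
$$\mathbb Ee^{\beta\xi_o}\le1+\beta\,\mathbb E\xi_o+\frac{e^{\beta M}}{M^2}\mathbb E\xi_o^2\le1+3\beta+\frac7M.$$
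Multiplying over the $O(M)$ relevant centers gives $\mathbb E\exp(\beta\sum_o\xi_o)\le M^{C_0}$ for a universal $C_0$. By Markov's inequality,
$$\Pr\Big[\sum_o\xi_o>C_1M\Big]\le M^{C_0-C_1/2}.$$
For a large enough constant $C_1$, a union bound supplies radii with $\sum_o\xi_o\le C_1M$ for every reference line. By (5), every halfplane then separates a random pair with probability at most $C\kappa M/M^2=CM^{-3}$. ∎
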